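\documentclass[oneside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ont}{O\left(\frac{1}{n^2}\right)}

\begin{document}

\title{A Short Proof of the Bias and Variance Formulas for\\
Coded Stable Random Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a short proof of Li's formulas~\cite{Li} for the bias and variance, with
remainder $O(1/n^2)$, of the maximum likelihood estimator (MLE) of the scale of an
$\alpha$-stable law from $n$ samples coded by one or several bits. The error of the MLE is the
score times a smooth function of the observed frequencies. Leaving out one sample turns the
expectation of such a product into a derivative along the model, and along the model the MLE is
known exactly. The argument evaluates no third or fourth moment, quotes no expansion of the MLE,
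and in the multi-bit case computes no derivative of the estimator. It covers every
$0<\alpha\leq 2$, the limit $\alpha=0+$, and any number of thresholds.\\

\noindent The MLE is infinite when every sample exceeds the largest threshold, so the formulas
require a convention on that one event. We prove them for every convention that grows at most
polynomially in $n$.
\end{abstract}

\section{Introduction}

We consider the problem of recovering a scale parameter $\Lambda>0$ from a few bits of each of
$n$ independent samples
\begin{align}
y_j\sim S(\alpha,\Lambda),\hspace{0.5in} j=1,2,\ldots,n,
\end{align}
where $S(\alpha,\Lambda)$ has characteristic function $e^{-\Lambda|t|^\alpha}$. The bits record
the position of $z_j=|y_j|^\alpha$ relative to fixed thresholds. Li~\cite{Li} introduced these
schemes for sparse recovery and data streams; a related 1-bit estimator for the Gaussian case is
in~\cite{KSW}. The main result of~\cite{Li} gives the MLE, its bias and its variance, for one
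threshold (Theorem~1 there) and for three (Theorem~3 there). We prove both versions. The
remaining theorem of~\cite{Li}, a tail bound, is already a direct application of Chernoff's
inequality and is not revisited.

Throughout, ``smooth'' means $C^\infty$, and implied constants may depend on any fixed parameter
but not on $n$.

\subsection{The Distribution of $|S(\alpha,1)|^\alpha$}

Write $F$ and $f$ for the cdf and pdf of $|S(\alpha,1)|^\alpha$, so that
$\mathbf{Pr}(z_j\leq C)=F(C/\Lambda)$. For $0<\alpha\leq2$, Fourier inversion gives
\begin{align}\notag
F(z)=\int_0^{z^{1/\alpha}}\rho(y)\,dy,\hspace{0.4in}
\rho(y)=\frac{2}{\pi}\int_0^\infty\cos(yt)\,e^{-t^\alpha}dt .
\end{align}
The function $\rho$ is smooth, by differentiation under the integral. It is positive everywhere,
because a symmetric stable law is a scale mixture of centered
Gaussians~\cite[Proposition~1.3.1]{ST}. In particular,
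\begin{align}\label{eqn_origin}
F(z)\sim\alpha zf(z)\sim\rho(0)\,z^{1/\alpha}\hspace{0.3in}\text{as } z\rightarrow0 .
\end{align}
The case $\alpha=0+$ means the limiting model $F(z)=e^{-1/z}$~\cite{Cressie}. In all cases $F$ is
a smooth bijection from $(0,\infty)$ to $(0,1)$, $f>0$, and
\begin{align}\label{eqn_sqrt}
F(z)+zf(z)=O(\sqrt z)\hspace{0.3in}\text{as } z\rightarrow0 .
\end{align}

\subsection{Earlier Derivations}

Two routes to such formulas are standard. The first, taken in~\cite{Li}, quotes the general
expansion of the MLE~\cite{Bartlett,SB} and evaluates the likelihood moments $E(l')^3$ and
$E(l'l'')$ that occur in it. With three thresholds this takes several pages of multinomial
algebra, and the remainder estimate is left to the quoted expansion. See~\cite{HS} for the
multinomial form of the expansion and~\cite{Kosmidis} for a survey.

The second route is the delta method for moments~\cite{Cramer,Oehlert}. One expands the
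estimator, as a function of the frequencies, to third order with a fourth-order remainder, and
uses the central moments of the counts up to order four. With several thresholds the estimator
is implicit, and its gradient and Hessian must be found and combined with the multinomial
covariance. Efron~\cite{Efron} and Amari~\cite{Amari} organize this calculation geometrically.

Our proof needs the same preparation as a rigorous delta method: the MLE is smooth near the true
frequencies and is not too large elsewhere. It replaces the calculation that follows by one
exact identity. With one threshold this removes the third and fourth moments. With several it
removes the gradient and the Hessian as well.

The ingredients are classical. That the level sets of a multinomial MLE are flat goes back to
Fisher (see~\cite{Stigler}) and is central in~\cite{Efron,Amari}. Writing the error as the score
divided by an observed information is the usual first step toward asymptotic
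normality~\cite{Cramer}. Identity~(\ref{eqn_loo}) below is the multinomial form of the identity
behind the Cram\'er--Rao bound. For two cells it is Stein's identity for the binomial law, and
applied to a difference quotient, as in Appendix~\ref{proof_1bit}, it gives Stancu's remainder
formula for Bernstein polynomials~\cite{Stancu}. Our contribution is only the way these are
combined: we divide by the score and evaluate the quotient on the model curve. We do not know of
an earlier derivation of the multi-bit formulas along these lines.

\section{Expectations of Multiples of the Score}

Let $p\in\mathbb{R}^d$ be a probability vector with positive entries. Let $X_1,\ldots,X_n$ be
independent, each equal to the unit vector $e_i$ with probability $p_i$, so that
$\hat p=\frac1n\sum_jX_j$ is the vector of observed frequencies. Fix $v\in\mathbb{R}^d$ with
$\sum_iv_i=0$, write $\partial_v=\sum_i v_i\,\partial/\partial q_i$, and put
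\begin{align}\notag
S(q)=\sum_{i=1}^d q_i\frac{v_i}{p_i}.
\end{align}
If $v$ is the velocity of a model passing through $p$, then $nS(\hat p)$ is the score of that
model. The function $S$ is linear, the samples are exchangeable, and $R=\hat p-X_1/n$ is
independent of $X_1$. Hence, for any function $h$,
\begin{align}\label{eqn_loo}
E\left[S(\hat p)h(\hat p)\right]=E\left[S(X_1)h(\hat p)\right]
=\sum_{i=1}^d v_i\,E\,h\left(R+\frac{e_i}{n}\right).
\end{align}
The right side is a finite difference with step $1/n$. It therefore already carries a factor
$1/n$, and a first-order approximation of what remains is accurate enough.
Lemma~\ref{lem_score} records the outcome.

\begin{lemma}\label{lem_score}
Let $h$ be smooth on an open set $U\subset\mathbb{R}^d$ containing $p$. Let $W_n$ be random
variables such that $|W_n|$ is bounded by a fixed polynomial in $n$, and
$W_n=S(\hat p)h(\hat p)$ whenever $\hat p\in U$. Then
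\begin{align}\notag
E(W_n)=\frac1n\,\partial_vh(p)+\Ont .
\end{align}
\end{lemma}
\noindent\textbf{Proof:}\hspace{0.2in} Given in Appendix~\ref{proof_lemma}.\hfill$\Box$

\section{1-Bit Coding and Estimation}

Fix a threshold $C>0$ and let $n_1$ be the number of $j$ with $z_j\leq C$. At a candidate value
$\lambda\in[0,\infty]$ of the scale, the likelihood is
\begin{align}\label{eqn_lik1}
F(C/\lambda)^{n_1}\left[1-F(C/\lambda)\right]^{n-n_1}.
\end{align}
When $n_1=0$, which has positive probability, the maximum is at $\lambda=\infty$. Taken
literally, then, the MLE has infinite mean for every $n$. This is a familiar feature of
categorical data~\cite{Kosmidis}, and we treat it as follows.

\medskip
\noindent\textbf{Convention.} \emph{When the MLE is infinite, it is replaced by any number
$\kappa_n\geq0$, where $\kappa_n$ grows at most polynomially in $n$. A finite MLE is never
altered.}
\medskip

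\noindent For example, $\kappa_n$ can be a constant. By~(\ref{eqn_sqrt}) it can also be
$C/F^{-1}(10^{-6}/n)$, the value that the simulations in~\cite{Li} give on this event.

\begin{theorem}[{\cite[Theorem 1]{Li}}]\label{thm_1bit}
Let $0<\alpha\leq2$ or $\alpha=0+$. Put $\eta=\Lambda/C$, $p_1=F(1/\eta)$ and $p_2=1-p_1$. The
MLE is $\hat\Lambda=C/F^{-1}(n_1/n)$ and, under the convention,
\begin{align}\notag
E\big(\hat\Lambda\big)=\Lambda+\frac{\Lambda}{n}\beta(\eta)+\Ont,\hspace{0.4in}
\Var\big(\hat\Lambda\big)=\frac{\Lambda^2}{n}V(\eta)+\Ont,
\end{align}
where
\begin{align}\notag
\beta(\eta)=p_1p_2\left(\frac{\eta^2}{f^2(1/\eta)}+\frac{\eta f'(1/\eta)}{2f^3(1/\eta)}\right),
\hspace{0.4in} V(\eta)=p_1p_2\,\frac{\eta^2}{f^2(1/\eta)} .
\end{align}
\end{theorem}
\noindent\textbf{Proof:}\hspace{0.2in} Given in Appendix~\ref{proof_1bit}.\hfill$\Box$

\medskip
In~\cite{Li} the bias is printed with the random estimate
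$\frac{n_1}{n}\left(1-\frac{n_1}{n}\right)$ in place of $p_1p_2$. That estimate has mean
$(1-1/n)p_1p_2$, so the printed formula is equivalent to the one above once the expectation of
its right side is taken.

\subsection{$\alpha\rightarrow0+$}

Here $\hat\Lambda=C\log(n/n_1)$ and $p_1=e^{-\eta}$, and the two coefficients are
\begin{align}\notag
\beta(\eta)=\frac{e^\eta-1}{2\eta},\hspace{0.4in}V(\eta)=\frac{e^\eta-1}{\eta^2}.
\end{align}

\subsection{$\alpha=1$}

From $F(z)=\frac2\pi\tan^{-1}z$ we get $\hat\Lambda=C\cot\frac{\pi n_1}{2n}$ and
\begin{align}\notag
\beta(\eta)=\frac{\pi^2}{4}p_1p_2\left(1+\eta^2\right),\hspace{0.4in}
V(\eta)=\frac{\pi^2}{4}p_1p_2\left(\eta+\frac1\eta\right)^2 .
\end{align}

\subsection{$\alpha=2$}

Now $f(z)=e^{-z/4}/(2\sqrt{\pi z})$. With $x=1/(2\eta)$,
\begin{align}\notag
\beta(\eta)=\frac{\pi}{2}p_1p_2\left(\frac3x-1\right)e^x,\hspace{0.4in}
V(\eta)=2\pi p_1p_2\frac{e^x}{x}.
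\end{align}
The bias-corrected estimator displayed for $\alpha=2$ in~\cite[Section~3.6]{Li} has $\pi$ where
this formula, and the general theorem of~\cite{Li}, give $\pi/2$.

\section{2-Bit and Multi-Bit Coding and Estimation}

Take thresholds $0<C_1<\cdots<C_m$, and set $C_0=0$ and $C_{m+1}=\infty$. The 2-bit scheme is
$m=3$. Equal thresholds, which~\cite{Li} allows, only create empty cells, and these can be
deleted. For $i=1,\ldots,m+1$, let $n_i$ be the number of $z_j$ in $(C_{i-1},C_i]$. At scale
$\lambda$ this cell has probability
\begin{align}\notag
p_i(\lambda)=F(C_i/\lambda)-F(C_{i-1}/\lambda).
\end{align}
Define $a_i(\lambda)$ and $b_i(\lambda)$ by the same formula with $zf(z)$ and $z^2f'(z)$,
respectively, in place of $F(z)$; both functions are assigned the value $0$ at $z=0$ and
$z=\infty$. By the chain rule,
\begin{align}\label{eqn_chain}
\lambda p_i'(\lambda)=-a_i(\lambda),\hspace{0.4in}
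\lambda^2p_i''(\lambda)=2a_i(\lambda)+b_i(\lambda).
\end{align}
The vector $p(\lambda)$ extends continuously to $[0,\infty]$, with $p(0)=e_1$ and
$p(\infty)=e_{m+1}$. Hence the likelihood $\prod_ip_i(\lambda)^{n_i}$ attains its maximum on
$[0,\infty]$.

\begin{theorem}[{for $m=3$, \cite[Theorem 3]{Li}}]\label{thm_mbit}
Let $0<\alpha\leq2$ or $\alpha=0+$, let $m\geq1$, and let $\hat\Lambda$ be any global maximizer
of the likelihood. Then $\hat\Lambda=0$ if $n_1=n$, and $\hat\Lambda=\infty$ if $n_{m+1}=n$.
Otherwise $\hat\Lambda$ is a root in $(0,\infty)$ of
\begin{align}\label{eqn_mle}
\sum_{i=1}^{m+1}n_i\frac{a_i(\lambda)}{p_i(\lambda)}=0 .
\end{align}
Under the convention,
\begin{align}\notag
\Var\big(\hat\Lambda\big)=\frac{\Lambda^2}{nB}+\Ont,\hspace{0.4in}
E\big(\hat\Lambda\big)=\Lambda\left(1+\frac{1}{nB}-\frac{D}{2nB^2}\right)+\Ont,
\end{align}
where, with all terms evaluated at $\lambda=\Lambda$,
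\begin{align}\notag
B=\sum_{i=1}^{m+1}\frac{a_i^2}{p_i},\hspace{0.4in}D=-\sum_{i=1}^{m+1}\frac{a_ib_i}{p_i}.
\end{align}
\end{theorem}
\noindent\textbf{Proof:}\hspace{0.2in} Given in Appendix~\ref{proof_mbit}.\hfill$\Box$

\medskip
For $m=3$ these sums agree term by term with the $B$ and $D$ of~\cite{Li}. For every $m$, $1/B$
is the variance factor $V_\alpha(\eta_1,\ldots,\eta_m)$ of~\cite[Section~6]{Li}, where
$\eta_i=\Lambda/C_i$. As in~\cite{Li}, equation~(\ref{eqn_mle}) is the first-order condition for
a maximum. We neither need nor claim that it has only one root.

\section{Conclusion}

The bias and the variance of the coded MLE are the cases $k=1$ and $k=2$ of a single formula,
\begin{align}\notag
E\big(\hat\Lambda-\Lambda\big)^k
=\frac1n\,\frac{d}{dt}\left[\frac{t^k}{S(p(\Lambda+t))}\right]_{t=0}+\Ont,
\end{align}
where $S$ is formed with $v=p'(\Lambda)$. Its right side involves only the cell probabilities.
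The work does not grow with the number of bits, and the stable law enters only through the
smoothness and positivity of $f$ and its behavior at the origin.

\appendix

\section{Proof of Lemma~\ref{lem_score}}\label{proof_lemma}

Multiply $h$ by a smooth cutoff that is compactly supported in $U$ and equals $1$ near $p$. Then
$h$ is defined on $\mathbb{R}^d$ and each of its derivatives is bounded. For some fixed
$\delta>0$, the equality $W_n=S(\hat p)h(\hat p)$ can now fail only if
$|\hat p_i-p_i|\geq\delta$ for some $i$. By Hoeffding's inequality~\cite{Hoeffding}, this has
probability at most $2d\,e^{-2n\delta^2}$. Both sides are polynomially bounded, so their
expectations differ by $O(1/n^2)$.

Insert $h(R+e_i/n)=h(R)+\frac1n\frac{\partial h}{\partial q_i}(R)+O(1/n^2)$
into~(\ref{eqn_loo}). The terms $h(R)$ cancel because $\sum_iv_i=0$, leaving
\begin{align}\notag
E(W_n)=\frac1n\,E\,\partial_vh(R)+\Ont .
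\end{align}
The difference $\partial_vh(R)-\partial_vh(p)$ is a fixed linear function of $R-p$ plus
$O(\|R-p\|^2)$. Since
\begin{align}\notag
E(R-p)=-\frac pn,\hspace{0.4in}
E\|R-p\|^2=\frac{(n-1)(1-\|p\|^2)+\|p\|^2}{n^2}\leq\frac1n,
\end{align}
this difference has expectation $O(1/n)$, which proves the lemma.\hfill$\Box$

\section{Proof of Theorem~\ref{thm_1bit}}\label{proof_1bit}

The likelihood~(\ref{eqn_lik1}) is largest exactly when $F(C/\lambda)=n_1/n$. So
$\hat\Lambda=g(n_1/n)$, where $g=C/F^{-1}$ is decreasing, is smooth on $(0,1)$, and satisfies
$g(p_1)=\Lambda$. If $n_1\geq1$, then $\hat\Lambda\leq g(1/n)=O(n^2)$ by~(\ref{eqn_sqrt}). Under
the convention, $\hat\Lambda$ is therefore polynomially bounded.

Take $d=2$ and $v=p_1p_2\,(1,-1)$, so that $S(\hat p)=\hat p_1-p_1$. For $k=1,2$, apply
Lemma~\ref{lem_score} to
\begin{align}\notag
W_n=\big(\hat\Lambda-\Lambda\big)^k,\hspace{0.4in}
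h(q)=\frac{\left(g(q_1)-g(p_1)\right)^k}{q_1-p_1}.
\end{align}
This $h$ is smooth across $q_1=p_1$, because a difference quotient of a smooth function is
smooth. Its derivative in $q_1$ there is $g''(p_1)/2$ for $k=1$ and $g'(p_1)^2$ for $k=2$. Thus
\begin{align}\notag
E\big(\hat\Lambda-\Lambda\big)=\frac{p_1p_2}{n}\,\frac{g''(p_1)}{2}+\Ont,\hspace{0.3in}
E\big(\hat\Lambda-\Lambda\big)^2=\frac{p_1p_2}{n}\,g'(p_1)^2+\Ont .
\end{align}
The squared bias is $O(1/n^2)$, so the second expansion also holds for the variance. Finally,
differentiating $g(F(z))=C/z$ twice and setting $z=1/\eta$ gives
\begin{align}\notag
g'(p_1)=-\frac{\Lambda\eta}{f(1/\eta)},\hspace{0.4in}
\frac{g''(p_1)}{2}
=\Lambda\left(\frac{\eta^2}{f^2(1/\eta)}+\frac{\eta f'(1/\eta)}{2f^3(1/\eta)}\right),
\end{align}
as required.\hfill$\Box$

\section{Proof of Theorem~\ref{thm_mbit}}\label{proof_mbit}

When no argument is shown, $p$, $p'$ and $p''$ are evaluated at $\Lambda$. Put
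\begin{align}\notag
u(q,\lambda)=\sum_iq_i\frac{p_i'(\lambda)}{p_i(\lambda)},\hspace{0.4in}
I=\sum_i\frac{(p_i')^2}{p_i},\hspace{0.4in}J=\sum_i\frac{p_i'p_i''}{p_i}.
\end{align}
We have $I>0$ because $p_1'<0$. We will use Lemma~\ref{lem_score} with $v=p'$, so that
$S(q)=u(q,\Lambda)$.

\paragraph{The MLE is polynomially bounded.}
The function $p_1(\lambda)$ is strictly decreasing and $p_{m+1}(\lambda)$ is strictly increasing.
This settles the cases $n_1=n$ and $n_{m+1}=n$. In every other case the likelihood vanishes at
$0$ and $\infty$ and is positive in between, so its derivative vanishes at $\hat\Lambda$.
By~(\ref{eqn_chain}), this is equation~(\ref{eqn_mle}).

Let $\lambda\rightarrow\infty$. For $i\leq m$ we have
$a_i(\lambda)/p_i(\lambda)\rightarrow1/\alpha\geq1/2$ by~(\ref{eqn_origin}); when $\alpha=0+$,
the ratio is instead asymptotic to $\lambda/C_i$. For $i=m+1$ the ratio is $O(\lambda^{-1/2})$
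by~(\ref{eqn_sqrt}). So there are constants $\lambda_0$ and $K$ such that the left side
of~(\ref{eqn_mle}) is at least $\frac13-Kn\lambda^{-1/2}$ whenever $\lambda\geq\lambda_0$ and
$n_{m+1}<n$. Every finite MLE is therefore $O(n^2)$.

\paragraph{The MLE is smooth near $p$.}
The function $L(q,\lambda)=\prod_ip_i(\lambda)^{q_i}$ is continuous on
$(0,\infty)^{m+1}\times[0,\infty]$, and $\hat\Lambda$ maximizes $L(\hat p,\cdot)$. By the
weighted AM--GM inequality,
\begin{align}\notag
\frac{L(p,\lambda)}{L(p,\Lambda)}=\prod_i\left(\frac{p_i(\lambda)}{p_i}\right)^{p_i}
\leq\sum_ip_i(\lambda)=1,
\end{align}
with equality only if $p(\lambda)=p$, that is, $\lambda=\Lambda$. By compactness of
$[0,\infty]$, all maximizers of $L(q,\cdot)$ tend to $\Lambda$ as $q\rightarrow p$. For $q$ near
$p$ they are thus roots of $u(q,\cdot)$ close to $\Lambda$.

From $\sum_ip_i(\lambda)=1$ we get $u(p(\lambda),\lambda)=0$ and
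$\partial_\lambda u(p,\Lambda)=-I\neq0$. By the implicit function theorem, for $q$ near $p$ there
is exactly one root $T(q)$ of $u(q,\cdot)$ near $\Lambda$, and $T$ is smooth. Hence
\begin{align}\label{eqn_T}
\hat\Lambda=T(\hat p)\ \text{ for $\hat p$ near $p$},\hspace{0.4in}
T(p(\lambda))=\lambda\ \text{ for $\lambda$ near $\Lambda$}.
\end{align}

\paragraph{Division by the score.}
Since $u(q,T(q))=0$, the fundamental theorem of calculus gives
\begin{align}\notag
S(q)=(T(q)-\Lambda)\,w(q),\hspace{0.4in}
w(q)=-\int_0^1\partial_\lambda u\big(q,\Lambda+r(T(q)-\Lambda)\big)\,dr .
\end{align}
Here $w$ is smooth and $w(p)=I>0$. So for $k=1,2$ we have $(T-\Lambda)^k=S\,h_k$, where
$h_k=(T-\Lambda)^{k-1}/w$ is smooth near $p$. Lemma~\ref{lem_score} therefore applies to
$W_n=(\hat\Lambda-\Lambda)^k$.

Because $v=p'$, the number $\partial_vh_k(p)$ is the coefficient of $t$ in $h_k(p(\Lambda+t))$.
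By~(\ref{eqn_T}), for small $t\neq0$,
\begin{align}\notag
h_k(p(\Lambda+t))=\frac{t^k}{S(p(\Lambda+t))}=\frac{t^k}{It+\frac12Jt^2+O(t^3)} .
\end{align}
The coefficient of $t$ is $-J/(2I^2)$ for $k=1$ and $1/I$ for $k=2$. The squared bias is again
$O(1/n^2)$, so
\begin{align}\notag
E\big(\hat\Lambda\big)=\Lambda-\frac{J}{2nI^2}+\Ont,\hspace{0.4in}
\Var\big(\hat\Lambda\big)=\frac{1}{nI}+\Ont .
\end{align}
By~(\ref{eqn_chain}), $I=B/\Lambda^2$ and $J=(D-2B)/\Lambda^3$. Substituting these gives the
theorem.\hfill$\Box$

\end{document}
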